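# Optimal Curiosity in High Dimensions: The Exact Time Needed to Learn Slow Features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Slow Feature Analysis, Artificial Curiosity, Minimax Optimality, Random Matrices, Non-Clairvoyant Scheduling.

## Abstract

An agent faces several raw high-dimensional sensory streams and can watch one at a time. Some hide a slow feature and others are noise. How hard is each stream, when can the agent find this out, and how fast can it learn the streams easiest first? We answer these questions exactly, as the dimension $d$ grows, for streams that mix one stationary Gaussian source with white Gaussian noise through an arbitrary unknown matrix. There is a curiosity function that does not depend on the learner. A source with autocorrelation $r$ first becomes learnable after $d/(1-\Omega_0)$ frames, where $\Omega_0=1/\sum_k r(k)^2$, and an explicit formula gives the minimax time to every level of accuracy. Before this onset, no statistic reliably separates the stream from noise. We give an agent that learns the streams in order of difficulty, and we prove that it completes every module at the earliest time that any such agent can guarantee, including the leading constant. For total learning time in the worst case, no agent can guarantee more than uniform attention does.

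## 1 Introduction

Picture a robot that can point its camera at one of several scenes. In each scene a single slowly changing cause may be spread over thousands of pixels. The robot is not told which scenes contain such a cause, how it moves, or how it is written into the pixels. The theory of Artificial Curiosity [Schmidhuber, 2010] advises the robot to attend to the easiest regularity it has not yet learned. To follow this advice, it must judge the difficulty of something it does not yet understand.

Kompella et al. [2016] formalized this problem for Slow Feature Analysis [SFA; Wiskott and Sejnowski, 2002]. They introduced a *curiosity function* that ranks streams by the convergence time of Incremental SFA [Kompella et al., 2012]. They then analyzed an agent, Curious Dr. MISFA, that learns the streams in this order. Their analysis follows average dynamics, treats one feature per stream, and assumes that whitening has already converged.

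Three questions remain. Does difficulty belong to the stream, or only to the chosen estimator? Can it be assessed before learning begins? And how fast could the best agent learn in the desired order? We settle these questions for stochastic, unwhitened streams in the high-dimensional limit.

### 1.1 Contributions

- **A curiosity function for all learners.** Reaching accuracy $q$ on a stream with spectrum $f$ takes $\tau_q(f)\,d+o(d)$ frames, with $\tau_q$ given by Eq. (2). No learner can guarantee less, and a filtered form of SFA achieves it without knowing $f$ (Theorem 1).
- **No reliable foresight.** Before $\tau_0(f)\,d$ frames, a learnable stream cannot be reliably told from noise (Theorem 2). Just after that time, its whole learning curve can be estimated consistently.
- **The optimal curious agent.** Number the streams by their time $\tau_*$ to a target accuracy. The earliest time at which an easiest-first agent can guarantee its $j$-th module is
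$$d\Big[\sum_{i\le j}\tau_*(f_i)+\sum_{i>j}\min\{\tau_0(f_i),\tau_*(f_j)\}\Big]+o(d).$$
One agent approaches these times for all $j$ at once (Theorem 3).
- **The worst case.** Even when the order is left free, no agent can guarantee a better competitive ratio than uniform attention (Theorem 4).

Section 2 formulates the problem and Section 3 describes the method. Section 4 contains the proofs. Section 5 gives pseudocode, Section 6 gives examples, and Section 7 discusses earlier work and limitations.

## 2 Overview

**Environment.** Let $\langle\cdot\rangle$ denote the average over frequencies $\omega\in[-\pi,\pi]$. A *spectrum* is a positive, continuous, even function $f$ with $\langle f\rangle=1$. A stream is specified by a spectrum $f$ and an invertible $d\times d$ mixing matrix $A$. Its first $t$ frames are the rows of
$$X=[\,s\;\;W\,]\,A. \tag{1}$$
Here $s\in\mathbb R^t$ is a stretch of a centered stationary Gaussian process with autocorrelation $r(k)=\langle f\cos k\omega\rangle$. The $t\times(d-1)$ matrix $W$ is independent of $s$ and has independent $N(0,1)$ entries. We write $K=K_f$ for the Toeplitz covariance matrix of $s$. Its eigenvalues lie between $\min f$ and $\max f$. The stream is *noise* if $f\equiv1$ and *learnable* otherwise.

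There are $n$ independent streams with unknown spectra and mixing matrices. At each step the agent picks a stream and receives its next frame. The other streams wait. The agent may randomize, and its memory and computation are unrestricted.

**Abstractions.** An abstraction is a nonzero vector $w\in\mathbb R^d$. Write $Aw=(b,a)$ with $b\in\mathbb R$, so that $Xw=bs+Wa$. The *accuracy* of $w$ is its squared correlation with the source on a fresh frame:
$$\operatorname{Acc}(w)=\frac{b^2}{b^2+|a|^2}.$$

**Asymptotics.** We let $d\to\infty$ with $n$ and the spectra fixed. The mixing matrices may vary arbitrarily with $d$. For random quantities, $o(1)$ means convergence to zero in probability, and "w.h.p." means with probability tending to one. Integer parts are omitted. When $t=\alpha d$ with $\alpha>1$, we write
$$\lambda=1-1/\alpha,\qquad v=s/|s|,\qquad E=\text{column space of }X.$$
The subspace $E\subset\mathbb R^t$ does not depend on $A$.

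**Definition 1.** *For $0\le q<1$, the curiosity function and the learning time at accuracy $q$ are*
$$\Omega_q(f)=\frac{\big\langle f/(1-q+qf)\big\rangle}{\big\langle f^2/(1-q+qf)\big\rangle},\qquad \tau_q(f)=\frac1{1-\Omega_q(f)}. \tag{2}$$

Parseval's identity gives $\Omega_0=1/\sum_{k\in\mathbb Z}r(k)^2$. We call $\tau_0$ the *onset*. For noise, $\tau_q=\infty$.

Put $c=q/(1-q)$ and $I_j(c)=\langle f^j/(1+cf)\rangle$. Then $\Omega_q=I_1/I_2$ and $I_1+cI_2=1$. Consequently,
$$\alpha=\tau_q(f)\quad\Longrightarrow\quad (c+\lambda)I_1(c)=\lambda,\qquad (c+\lambda)I_2(c)=1. \tag{3}$$

The number $1/\Omega_q$ is the mean of $f$ under the weight $f/(1+cf)$. Raising $c$ multiplies this weight by a strictly decreasing function of $f$. So for a learnable stream, $\tau_q$ increases strictly and continuously from $\tau_0>1$ to $\infty$. The *learning curve* $q_f(\alpha)$ is its inverse, extended by zero for $\alpha\le\tau_0$.

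**Learning Problem Formalized.** Fix a target $q_*\in(0,1)$ and write $\tau_*=\tau_{q_*}$. The agent may *freeze* one abstraction for each stream.

**Definition 2.** *An agent is **reliable** if, for all spectra and mixing matrices, it w.h.p. freezes every learnable stream with accuracy at least $q_*-o(1)$. It is **orderly** if, in addition, w.h.p. it freezes stream $i$ before stream $j$ whenever $\tau_*(f_i)<\tau_*(f_j)$.*

The goal is to be orderly and to freeze each module as early as possible.

## 3 Method Description

### 3.1 Learning Abstractions Using Filtered SFA

For a trial spectrum $g$, *$g$-SFA* returns a minimizer of
$$\frac{(Xw)^\top K_g^{-1}(Xw)}{|Xw|^2}. \tag{4}$$
This is SFA with the time derivative replaced by the prediction-error filter of $g$. The output $Xw$ is a bottom eigenvector of the quadratic form $K_g^{-1}$ restricted to $E$. Ties are broken by a rule that depends only on $E$.

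Fix a sequence $g_1,g_2,\dots$ that is dense among spectra in the uniform norm. Given $t=\alpha d$ frames, the learner runs (4) for the first $L=\lceil\log d\rceil$ of them. It then takes $\sqrt d$ further frames. For each candidate it computes the mean squared output on the old and on the new frames, and forms
$$\hat q=1-\alpha\big(1-\sigma^2_{\rm old}/\sigma^2_{\rm new}\big). \tag{5}$$
We will see that $\hat q$ measures the true accuracy, although the source is never observed.

The learner keeps the candidate with the largest $\hat q$. From the sample autocorrelations $\hat r(k)$ of its output on the new frames, it estimates the spectrum by
$$\hat f(\omega)=1+\frac2{\hat q}\sum_{k=1}^L\Big(1-\frac kL\Big)\hat r(k)\cos k\omega. \tag{6}$$

### 3.2 Stream Selection Policy

Fix $\epsilon\in(0,q_*)$. On each stream the learner is run at the checkpoints $\alpha=1+\epsilon,1+2\epsilon,\dots$. A stream becomes *identified* at the first checkpoint with $\hat q\ge\epsilon$.

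The *index* of an identified stream is $\tau_*(\hat f)$, or any value if $\hat f$ is not positive. The index of an unidentified stream is its last checkpoint, initially $1$.

The agent always selects the unfrozen stream of least index. If that stream is unidentified, the agent advances it by one checkpoint. If it is identified, the agent stays until $\hat q\ge q_*$ and freezes the abstraction.

## 4 Analysis

We first show that Definition 1 gives the difficulty of a stream for the best possible learner.

**Theorem 1.** *Let $f$ be a spectrum.*

*(a) Let $\alpha>1$. For all mixing matrices, the learner of Section 3.1 satisfies*
$$\operatorname{Acc}(w)\ge q_f(\alpha)-o(1),\qquad \hat q=\operatorname{Acc}(w)+o(1).$$
*For fixed $\epsilon>0$, $\|\hat f-f\|_\infty\mathbb 1_{\{\hat q\ge\epsilon\}}=o(1)$. On noise, $\hat q=o(1)$.*

*(b) Let $f$ be learnable and $\alpha,\delta>0$. There are distributions of the mixing matrix, independent of $(s,W)$, under which every learner using at most $\alpha d$ frames has accuracy at most $q_f(\alpha)+\delta$ w.h.p. This holds even if the learner knows $f$.*

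By averaging, part (b) gives deterministic bad mixing matrices for each learner. Sections 4.1 and 4.2 prove the two parts.

### 4.1 The Learning Curve of Filtered SFA

The first lemma relates fit on past frames to accuracy on future frames.

**Lemma 1.** *Let $y=bs+Wa$ be a unit vector of $E$ that depends only on $E$. Then*
$$tb^2=(v\cdot y)^2+o(1),\qquad t\lambda|a|^2=1-(v\cdot y)^2+o(1).$$
*This holds simultaneously for any $L$ such vectors.*

*Proof.* Condition on $s$ and write $W=v\xi^\top+W'$. Here $\xi$ is a standard Gaussian vector and $W'$ is an independent standard Gaussian matrix with columns in $v^\perp$. In the polar decomposition $W'=O\Sigma^{1/2}$, the Wishart matrix $\Sigma$ is independent of $O$, and $y$ is a function of $O$.

We have $a=\Sigma^{-1/2}O^\top y$ and $|O^\top y|^2=1-(v\cdot y)^2$. The law of an inverse Wishart quadratic form gives
$$|a|^2=\big(1-(v\cdot y)^2\big)/\chi^2_{t-d+1}.$$
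Also $v\cdot y=b|s|+\xi\cdot a$, where $\xi$ is independent of $a$ and $|s|^2/t\to1$. By Chebyshev's inequality, a fixed deviation of $\chi^2_{t-d+1}/t$ or of $\xi\cdot a$ has probability $O(1/t)$. A union bound completes the proof. □

The next lemma uses the escape theorem of Gordon [1988]. Let $S$ be a closed subset of the unit sphere, with Gaussian width $\mathrm w(S)=\mathbb E\max_{x\in S}\xi\cdot x$. Let $a_m\sim\sqrt m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. If $\mathrm w(S)<a_m$, then a uniform subspace of codimension $m$ meets $S$ with probability at most $3.5\exp(-(a_m-\mathrm w(S))^2/18)$.

**Lemma 2.** *Let $D$ be deterministic symmetric $t\times t$ matrices of bounded norm. Suppose that $I+\bar\gamma D$ is uniformly positive definite for some $\bar\gamma>0$. Suppose also that $\Phi(\gamma)=\lim t^{-1}\operatorname{tr}(I+\gamma D)^{-1}$ exists on $[0,\bar\gamma]$ and $\Phi(\bar\gamma)<\lambda$.*

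*Let $\gamma\in(0,\bar\gamma)$ solve $\Phi(\gamma)=\lambda$, and put $G=W^\top DW$. Then $G$ is positive definite w.h.p., and*
$$t^{-1}\operatorname{tr}(G^{-1}W^\top W)\to\gamma\lambda. \tag{7}$$
*For any vector $s$ independent of $W$ with $|s|^2=O(t)$,*
$$\min_a\,(s+Wa)^\top D(s+Wa)=s^\top D(I+\gamma D)^{-1}s+o(t). \tag{8}$$

*Proof.* The function $\Phi$ is convex and $\Phi(0)=1$. So $\gamma$ is unique, and $\Phi<\lambda$ on $(\gamma,\bar\gamma]$. We may take $D$ diagonal, with entries $D_i$.

Let $S=\{|x|=1:x^\top Dx\le\delta\}$. The Cauchy–Schwarz inequality gives
$$\mathrm w(S)^2\le(1+\bar\gamma\delta)\operatorname{tr}(I+\bar\gamma D)^{-1}.$$
For small $\delta$ this is below $\lambda t$ by a constant factor. So the column space of $W$ misses $S$, except with exponentially small probability. With the same kind of exception, all singular values of $W$ are of order $\sqrt t$. Hence all eigenvalues of $G$ are positive and of order $t$. The same holds for every $G^{(i)}=G-D_iw_iw_i^\top$, where $w_i$ is row $i$ of $W$.

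Fix $\mu\ge0$. Put $\hat\gamma_\mu=\operatorname{tr}(G+\mu t)^{-1}$ and $\gamma_i=w_i^\top(G^{(i)}+\mu t)^{-1}w_i$. Concentration of Gaussian quadratic forms gives $\max_i|\gamma_i-\hat\gamma_\mu|=o(1)$. The Sherman–Morrison formula gives
$$w_i^\top(G+\mu t)^{-1}w_i=\frac{\gamma_i}{1+D_i\gamma_i}. \tag{9}$$
Both the left side and $\gamma_i$ are positive and of order one, so $1+D_i\gamma_i$ is bounded below by a positive constant. Taking the trace of $(G+\mu t)^{-1}(G+\mu t)$ now yields
$$\frac1t\sum_i\frac1{1+D_i\hat\gamma_\mu}=\lambda+\mu\hat\gamma_\mu+o(1). \tag{10}$$

Thus $\hat\gamma_\mu$ w.h.p. avoids any given compact subinterval of $(\gamma,\bar\gamma]$. The map $\mu\mapsto\hat\gamma_\mu$ is uniformly Lipschitz and at most $1/\mu$. Applying this on a fine finite grid of $\mu$ shows that $\hat\gamma_\mu$ cannot cross that subinterval as $\mu$ decreases. Hence $\hat\gamma_0\le\gamma+o(1)$, and (10) gives $\hat\gamma_0\to\gamma$. Summing (9) at $\mu=0$ proves (7).

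The minimum in (8) equals $s^\top Hs$, where $H=D-DWG^{-1}W^\top D$. By (9), $H_{ii}=D_i/(1+\gamma D_i)+o(1)$ uniformly. For $i\ne j$,
$$H_{ij}=-\frac{D_iD_j\,w_i^\top(G^{(i)})^{-1}w_j}{1+D_i\gamma_i}.$$
The row $w_i$ is independent of $(G^{(i)})^{-1}w_j$, which has length $O(t^{-1/2})$. So $\max_{i\ne j}|H_{ij}|=o(1)$.

Multiplying the rows of $W$ by independent random signs preserves its law and multiplies $H_{ij}$ by the product of two signs. Over these signs, $\sum_{i\ne j}s_is_jH_{ij}$ has second moment at most $2|s|^4\max_{i\ne j}H_{ij}^2=o(t^2)$. This proves (8). □

Szegő's theorem [see Gray, 2006] and a variance bound give, for continuous $\varphi$,
$$t^{-1}\operatorname{tr}\varphi(K)\to\langle\varphi(f)\rangle,\qquad t^{-1}s^\top\varphi(K)s\to\langle f\varphi(f)\rangle. \tag{11}$$
Neither limit changes if $\varphi(K)$ is perturbed by a deterministic matrix of Frobenius norm $o(\sqrt t)$.

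Take $D=K^{-1}-z$ and set $c=1/\gamma-z$. The function $\Phi$ of Lemma 2, and the limit of the right side of (8) divided by $t$, become
$$\Phi_z(\gamma)=(c+z)I_1(c),\qquad \Psi_z(\gamma)=(c+z)\big(1-(c+z)I_2(c)\big). \tag{12}$$
In particular $\Phi_\lambda(1/\lambda)=\lambda$.

**Lemma 3.** *Let $\alpha=\tau_q(f)$ with $q>0$. Put $c=q/(1-q)$ and $\theta=c/(c+\lambda)$. Let $B$ be positive semidefinite of bounded norm, with $\|B-K^{-1}\|_F=o(\sqrt t)$. Let $m_1\le m_2\le\cdots$ and $y_1,y_2,\dots$ be the eigenvalues and unit eigenvectors of the form $B$ restricted to $E$.*

*Then $m_2-m_1$ is bounded away from zero w.h.p., and $(v\cdot y_1)^2\to\theta$. If $J$ consists of the last $\kappa t$ coordinates, $0<\kappa<1$, then $|(y_1)_J|^2\to\kappa$.*

*Proof.* By (3) and (12), the strictly convex function $\Phi_\lambda$ equals $\lambda$ at the two points $1/(c+\lambda)<1/\lambda$. It is below $\lambda$ between them and has negative derivative at the first. Choose $\bar\gamma$ between them.

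For $z_1,z_2$ near $\lambda$, define
$$\psi_t(z_1,z_2)=t^{-1}\min_{x=s+Wa}\big(x^\top Bx-z_1|x_{J^c}|^2-z_2|x_J|^2\big).$$
Deleting the entries of $K$ between $J$ and $J^c$ changes it by $o(\sqrt t)$ in Frobenius norm, because $\sum_k r(k)^2<\infty$. So (11) can be applied on each block. The positivity required by Lemma 2 holds because $\bar\gamma\lambda<1$. Therefore $\psi_t\to\psi$, where
$$\psi=(1-\kappa)\Psi_{z_1}(\gamma)+\kappa\Psi_{z_2}(\gamma),\qquad (1-\kappa)\Phi_{z_1}(\gamma)+\kappa\Phi_{z_2}(\gamma)=\lambda.$$
By the implicit function theorem, $\psi$ is smooth near $(\lambda,\lambda)$. These formulas show that its two partial derivatives there are in the ratio $(1-\kappa):\kappa$.

On the diagonal $z_1=z_2=z$, write $c(z)=1/\gamma-z$, so that $c(\lambda)=c$. Substituting $I_2=(1-I_1)/c(z)$ and $\Phi_z=\lambda$ into (12) gives
$$\psi(z,z)=(\lambda-z)\Big(1+\frac z{c(z)}\Big).$$
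This vanishes at $z=\lambda$ with derivative $-1/\theta$. Hence $\psi_t(z,z)$ has a zero $\hat z\to\lambda$.

At that zero, $B-\hat z$ is positive semidefinite on $E$ and the minimizer $x$ is a null vector. So $m_1=\hat z$ and $y_1=\pm x/|x|$. Lemma 2 also shows that $B-z$ is positive definite on the column space of $W$ for some fixed $z>\lambda$. Interlacing then gives $m_2\ge z$.

The functions $\psi_t$ are concave, so their gradients converge locally uniformly to that of $\psi$. The gradient of $\psi_t$ is $-t^{-1}(|x_{J^c}|^2,|x_J|^2)$. It follows that $|x|^2/t\to1/\theta$ and $|x_J|^2/|x|^2\to\kappa$. Lemma 1, with $b^2=1/|x|^2$, gives $(v\cdot y_1)^2\to\theta$. □

*Proof of Theorem 1(a).* By Lemma 1, a candidate with normalized output $y$ has accuracy
$$\frac{\lambda(v\cdot y)^2}{\lambda(v\cdot y)^2+1-(v\cdot y)^2}+o(1). \tag{13}$$
At $(v\cdot y)^2=\theta$ this equals $c/(1+c)=q$. So for $\alpha>\tau_0$, $f$-SFA has accuracy $q_f(\alpha)+o(1)$.

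If $\|g-f\|_\infty\le\delta$ is small, then $\|K_g^{-1}-K^{-1}\|=O(\delta)$. By the gap in Lemma 3, the bottom eigenvector moves by $O(\delta)$. Such a $g$ is among the first $L$ trial spectra for large $d$. Hence the best candidate has accuracy at least $q_f(\alpha)-o(1)$. For $\alpha\le\tau_0$ this bound is trivial.

Scale each candidate so that $b^2+|a|^2=1$. Lemma 1 gives $\sigma^2_{\rm old}=b^2+\lambda|a|^2+o(1)$. On the new frames the output is $bs+|a|\xi$, with $\xi$ white Gaussian and independent of $s$ and of the past. The sample covariances of $s$ and $\xi$ at lags up to $L$ have root mean square errors $O(d^{-1/4})$. Summed over all lags and candidates, these errors are $o(1)$.

Thus $\sigma^2_{\rm new}=1+o(1)$ and $\hat q=b^2+o(1)$ for all candidates at once. Moreover, $\sum_{k\le L}|\hat r(k)-b^2r(k)|=o(1)$. Fejér's theorem now gives the claim about $\hat f$.

On noise, $v$ is uniform on the unit sphere of $E$, given $E$. So $\mathbb E(v\cdot y)^2=1/d$ for each candidate, and $\hat q=o(1)$. □

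### 4.2 No Learner Is Faster

SFA uses only the subspace $E$, whereas a general learner sees all of $X$. The usual invariance argument cannot close this gap, because the group of invertible matrices is not amenable. We construct a least favorable distribution of mixing matrices instead.

In the *subspace experiment*, the source and $E$ are generated as in (1), but one observes only a uniformly random orthonormal basis $U$ of $E$. Let $\bar P_f$ be the joint law of $(U,v)$. Under $\bar P_1$, the basis $U$ is uniform and $v$ is uniform on the unit sphere of its span. In general,
$$\frac{d\bar P_f}{d\bar P_1}=\phi_f(v):=(\det K)^{-1/2}\,(v^\top K^{-1}v)^{-t/2}, \tag{14}$$
because $\phi_f$ is the density of the direction of a $N(0,K)$ vector.

Two sequences of laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. This holds when the log-likelihood ratio is bounded in probability under both. It is preserved by finite products and by changes of $o(1)$ in total variation.

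**Lemma 4.** *There is a random matrix $\Gamma$, whose law depends only on $d$, with the following property. For each $\alpha>1$ there is a law $\Pi_\alpha$ of $A$ such that, for every $f$, the law of $(X,v)$ at $t=\alpha d$ is mutually contiguous with that of $(U\Gamma,v)$. Here $(U,v)\sim\bar P_f$ is independent of $\Gamma$. Under $\Pi_\alpha$, the law of a noise stream does not depend on $\alpha$.*

*Proof.* Let $\beta_1,\dots,\beta_d$ be independent, with $\beta_i$ the first coordinate of a uniform unit vector in $\mathbb R^{t-i+1}$. Define $u\in\mathbb R^d$ backwards by
$$u_i=\beta_i\Big(1-\sum_{j>i}u_j^2\Big)^{1/2}. \tag{15}$$
Let $O$ be an orthogonal matrix with first row $u^\top/|u|$. Put $Y=[s\;W]O$, so that $s=Yu/|u|$. Let $Y=UR$ be the Gram–Schmidt factorization, with $R$ upper triangular. The proof has three parts.

*1. On noise, $(U,v)$ has law $\bar P_1$ exactly.* For $f\equiv1$, the matrix $Y$ is standard Gaussian and independent of $u$. So $U$ is uniform and independent of $(R,u)$. The entries of $R$ are independent, with $R_{ii}\sim\chi_{t-i+1}$ and $R_{ij}\sim N(0,1)$ for $j>i$. In particular $R_{ii}\beta_i\sim N(0,1)$.

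Condition on $\beta_j$ and on row $j$ of $R$ for all $j>i$. Then
$$(Ru)_i=R_{ii}u_i+\sum_{j>i}R_{ij}u_j$$
is a sum of two independent centered Gaussians, with variances $1-\sum_{j>i}u_j^2$ and $\sum_{j>i}u_j^2$. Hence $Ru\sim N(0,I_d)$. So $v=URu/|Ru|$ is uniform on the unit sphere of the span of $U$.

*2. For general $f$, the law of $(U,v)$ is mutually contiguous with $\bar P_f$.* Reweight the noise law of $(Y,u)$ by $\phi_f(v)$. By part 1 and (14), this gives $(U,v)$ the law $\bar P_f$. The true law has the following log-density with respect to the reweighted one, where $p=v^\top K^{-1}v$:
$$\tfrac t2\log p-\tfrac12|s|^2(p-1)=\tfrac t2(\log p-p+1)-\tfrac12(|s|^2-t)(p-1).$$
Under both laws, $|s|^2-t=O(\sqrt t)$ in probability. The variable $p$ has the same distribution under both, and $p=s^\top K^{-1}s/|s|^2=1+O(t^{-1/2})$ in probability under the true law. So the log-density is bounded in probability under both.

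*3. The factor $R$ can be hidden.* Upper triangular matrices with positive diagonal form a solvable, hence amenable, group. Such a group has Reiter's property [Greenleaf, 1969]: for every compact set and every $\delta>0$, there is a random element $\Gamma$ such that $R\Gamma$ and $\Gamma$ are within $\delta$ in total variation for all $R$ in that set.

For fixed $d$, the laws of $R$ over all $d<t\le d^2$ and all spectra with $1/d\le f\le d$ form a tight family. Choose a compact set of probability at least $1-1/d$ under each of them, and take $\delta=1/d$.

Let $\Pi_\alpha$ be the law of $A=O\Gamma$, with $\Gamma$ independent of everything else. Then $X=UR\Gamma$, and $(X,v)$ is within $2/d$ of $(U\Gamma,v)$ in total variation. On noise, $X$ is a standard Gaussian matrix times $\Gamma$, whatever $O$ is. □

*Proof of Theorem 1(b).* Choose $\alpha'>\max\{\alpha,\tau_0\}$ with $q:=q_f(\alpha')<q_f(\alpha)+\delta$. Draw $A$ from $\Pi_{\alpha'}$. Let $t=\alpha'd$, and let $\lambda,c,\theta$ correspond to $\alpha'$. Let $J$ be the last $\kappa t=(\alpha'-\alpha)d$ frames, which the learner does not see.

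We claim that every unit vector $y$ supported on $J$, computed from $X$ and independent randomness, satisfies
$$(v\cdot y)^2\le\kappa\theta+o(1). \tag{16}$$
By Lemma 4 it suffices to prove this in the subspace experiment. Use the eigenvectors of Lemma 3 with $B=K^{-1}$, and put $v_j=v\cdot y_j$. Given $U$, the vector $(v_j)$ has density proportional to $(\sum_jm_jv_j^2)^{-t/2}$ on the unit sphere. Its coordinates are uncorrelated, by sign symmetry.

Fix $j\ge2$ and condition on all coordinates except $(v_1,v_j)=\varrho(\cos\varphi,\sin\varphi)$. The angle has density proportional to $(p_0+(m_j-m_1)v_j^2)^{-t/2}$, with $p_0$ positive and of order one. For fixed small $\eta>0$, the angles with $v_j^2\le\eta/2$ have measure bounded below. By the eigenvalue gap, the density where $v_j^2\ge\eta$ is exponentially smaller than on those angles. Hence $\max_{j\ge2}\mathbb E[v_j^2\mid U]=o(1)$.

It follows that $v\cdot y=v_1(y_1\cdot y)+o(1)$. Lemma 3 gives $v_1^2\to\theta$ and $(y_1\cdot y)^2\le|(y_1)_J|^2\to\kappa$. This proves (16).

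Now return to the actual stream, and let the learner's abstraction have accuracy $b^2$. After scaling, its output on $J$ is $bs_J+\sqrt{1-b^2}\,\xi$, with $\xi$ independent white noise. Apply the Wiener filter $cK_J(I+cK_J)^{-1}$, where $K_J$ is the covariance of $s_J$, and normalize the result to get $y$. With $h=cf/(1+cf)$, Eq. (11) gives
$$(v\cdot y)^2=\kappa\,\frac{b^2\langle hf\rangle^2}{b^2\langle h^2f\rangle+(1-b^2)\langle h^2\rangle}+o(1).$$
The fraction increases strictly with $b^2$. At $b^2=q$ it equals $\langle hf\rangle=cI_2(c)=\theta$, by (3). So (16) forces $b^2\le q+o(1)$. □

### 4.3 What Can Be Known Before the Onset

Theorem 1 leaves open whether an agent could recognize a promising stream before it can learn from it. The next theorem rules out doing so reliably.

**Theorem 2.** *Let $1<\alpha<\tau_0(f)$ and $A\sim\Pi_\alpha$. The first $\alpha d$ frames of a stream with spectrum $f$ and those of a noise stream are mutually contiguous.*

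*Proof.* By Lemma 4 it suffices to compare the laws of $U$ under $\bar P_f$ and $\bar P_1$. Let $M$ be the $d\times d$ matrix of the form $K^{-1}$ restricted to $E$. By (14), the likelihood ratio is
$$\mathcal L(M)=(\det K)^{-1/2}\int(e^\top Me)^{-t/2}\,de,$$
where $de$ is the uniform probability on the unit sphere of $\mathbb R^d$.

Couple the two experiments by using the same $W$. Let $M$ arise from a source with spectrum $f$, and $M'$ from a white source. The eigenvalues of both interlace those of $M_0$, the restriction of $K^{-1}$ to the column space of $W$. We show that $\mathcal L(M)/\mathcal L(M')$ lies between two positive constants w.h.p.

Since $\alpha<\tau_0$, we have $\lambda\langle f^2\rangle<1$. Differentiation gives
$$\Phi_\lambda'(1/\lambda)=-\lambda^2\big(1-\lambda\langle f^2\rangle\big)<0.$$
So Lemma 2 applies to $D=K^{-1}-z$ for $z$ near $\lambda$, with $\bar\gamma$ slightly above $1/\lambda$. Its root $\gamma(z)$ is continuous, and $\gamma(\lambda)=1/\lambda$.

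At $z=\lambda$, the minimum (8) divided by $t$ tends to $\lambda(1-\lambda\langle f^2\rangle)$ for the first source and to $\lambda(1-\lambda)$ for the white source. Both limits are positive, and they remain so for nearby $z$. Hence, for some $\eta\in(0,\lambda/2)$, all eigenvalues of $M$ and $M'$ exceed $\lambda+2\eta$ w.h.p.

By (7), $z\operatorname{tr}(M_0-z)^{-1}/t\to z\gamma(z)\lambda$. This limit increases strictly with $z$ and equals $\lambda$ at $z=\lambda$. So w.h.p. there is a random $z$ within $\eta$ of $\lambda$ such that $z\operatorname{tr}(M_0-z)^{-1}=t-d$. Interlacing gives, for $N\in\{M,M'\}$,
$$\operatorname{tr}(N-z)^{-1}=\frac{t-d}z+O(1),\qquad \log\det(N-z)=\log\det(M_0-z)+O(1). \tag{17}$$

Given the matrices, let $\zeta$ be centered Gaussian with covariance $(N-z)^{-1}$. Put $p=\zeta^\top(N-z)\zeta/|\zeta|^2$. Changing measure to the law of $\zeta/|\zeta|$ gives
$$\int(e^\top Ne)^{-t/2}\,de=\det(N-z)^{-1/2}\;\mathbb E\big[p^{d/2}(z+p)^{-t/2}\big].$$
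The function inside the expectation has its global maximum at $p_0=zd/(t-d)$. Its logarithm has second derivative $O(d)$ near that point. By (17) and Chebyshev's inequality, $|p-p_0|=O(d^{-1/2})$ with probability at least $1/2$. So the expectation is within a constant factor of the maximum, which is the same for $M$ and $M'$. Together with (17), this bounds the ratio $\mathcal L(M)/\mathcal L(M')$ from both sides.

Because $\mathcal L$ is a likelihood ratio, $\mathbb P(\mathcal L(M')>x)\le1/x$ and $\mathbb P(\mathcal L(M)<1/x)\le1/x$. The bounded ratio supplies the two remaining tails. Thus $\log\mathcal L$ is bounded in probability under both laws. □

In particular, no intrinsic reward computed from these frames can separate the stream from noise with vanishing error.

### 4.4 Optimality of the Agent

We need streams whose learning curves are nearly vertical.

**Lemma 5.** *For any $1<\alpha_1<\alpha_2$ there is a spectrum $g$, nonincreasing on $[0,\pi]$, with $\alpha_1<\tau_0(g)<\tau_*(g)<\alpha_2$.*

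*Proof.* For the ideal low-pass function $\beta^{-1}\mathbb 1_{\{|\omega|\le\pi\beta\}}$, Eq. (2) gives $\Omega_q=\beta$ for every $q<1$. Choose $1/(1-\beta)\in(\alpha_1,\alpha_2)$. Approximate this function boundedly and almost everywhere by nonincreasing spectra. Both $\Omega_0$ and $\Omega_{q_*}$ converge, by dominated convergence. □

**Theorem 3.** *Suppose $\tau_*(f_1)<\dots<\tau_*(f_m)<\infty$ and the remaining streams are noise. For $j\le m$, let $N_j$ be the time at which stream $j$ is frozen, and put*
$$C_j=\sum_{i\le j}\tau_*(f_i)+\sum_{i>j}\min\{\tau_0(f_i),\tau_*(f_j)\}. \tag{18}$$

*(a) The agent of Section 3.2 is orderly for every $\epsilon\in(0,q_*)$. Given $\delta>0$, for small enough $\epsilon$ and all mixing matrices, it satisfies $N_j\le(C_j+\delta)d$ for all $j\le m$ w.h.p.*

*(b) For every orderly agent, every $j\le m$ and every $\delta>0$, there are mixing matrices for which $N_j\ge(C_j-\delta)d$ w.h.p.*

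*Proof.* (a) Apply Theorem 1(a) at the finitely many checkpoints below a large fixed bound. W.h.p. the following hold at all of them.

- An unidentified stream has index at most $\tau_\epsilon(f_i)$.
- An identified stream is learnable and has index $\tau_*(f_i)+o(1)$.

Every index is therefore at most $\tau_*(f_i)+o(1)$, with equality for identified streams. So a stream selected for completion has the least $\tau_*$ among unfrozen streams. This argument also allows ties. The stream is frozen after at most $(\tau_*(f_i)+\epsilon+o(1))d$ of its frames, with accuracy at least $q_*-o(1)$.

While stream $j$ is unfrozen, an unidentified stream $i$ is advanced only from an index at most $\min\{\tau_\epsilon(f_i),\tau_*(f_j)\}+o(1)$. Each advance raises the index by $\epsilon$. Hence the run stays within the checkpoints considered until all learnable streams are frozen, and
$$\frac{N_j}d\le\sum_{i\le j}\tau_*(f_i)+\sum_{i>j}\min\{\tau_\epsilon(f_i),\tau_*(f_j)\}+n\epsilon+o(1).$$
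The right side tends to $C_j$ as $d\to\infty$ and then $\epsilon\to0$.

(b) Fix a small $\eta>0$ and draw the mixing matrices independently, as follows.

For $i\le j$, use Theorem 1(b) with $\alpha=\tau_*(f_i)-\eta$ and a tolerance smaller than $q_*-q_{f_i}(\alpha)$. The other streams act as independent randomness. An orderly agent has frozen stream $i$ accurately by time $N_j$. So w.h.p. it has taken at least $(\tau_*(f_i)-\eta)d$ frames from it.

For $i>j$, use $\Pi_{\alpha_i}$ with $\alpha_i=\min\{\tau_0(f_i),\tau_*(f_j)\}-\eta>1$. Let $F_i$ be the event that stream $j$ is frozen while stream $i$ is unfrozen and has supplied at most $\alpha_id$ frames. This event depends on stream $i$ only through its first $\alpha_id$ frames.

By Lemma 5, there is a spectrum $g$ with $\alpha_i<\tau_0(g)<\tau_*(g)<\tau_*(f_j)$. If $f_i$ is replaced by $g$, then $F_i$ violates the required order, so its probability tends to zero. By Theorem 2, the first $\alpha_id$ frames under $g$ and under $f_i$ are both mutually contiguous with noise. Hence $F_i$ has vanishing probability in the original environment too.

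In the original environment, stream $i$ is w.h.p. unfrozen when stream $j$ is frozen. It must therefore have supplied more than $\alpha_id$ frames. Summing over streams gives $N_j\ge(C_j-n\eta)d$ w.h.p. Averaging provides deterministic mixing matrices. □

The first sum in (18) is the time needed by an agent that is told all the spectra. The second sum is the exact price of finding out what is easy.

For comparison, *uniform attention* shares time equally among the unfrozen streams. With the learner of Section 3.1 and fine checkpoints, it freezes stream $j$ at time $d\sum_i\min\{\tau_*(f_i),\tau_*(f_j)\}$, up to an arbitrarily small multiple of $d$. Curiosity thus replaces $\tau_*(f_i)$ by $\tau_0(f_i)$ for the harder streams. All of its saving comes after the onset, and it saves nothing on noise streams.

**Case – the order is left free.** With $n$ learnable streams in increasing order of $\tau_*$, an agent told the spectra needs total learning time $\mathrm{OPT}=d\sum_j\sum_{i\le j}\tau_*(f_i)$. This is at most $\frac{n+1}2d\sum_i\tau_*(f_i)$. Uniform attention needs
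$$2\,\mathrm{OPT}-d\sum_i\tau_*(f_i)\le\frac{2n}{n+1}\mathrm{OPT}.$$
The next theorem carries the scheduling adversary of Motwani et al. [1994] over to agents that see all the data.

**Theorem 4.** *For every reliable agent and every $\delta>0$, there are $n$ learnable spectra, nonincreasing on $[0,\pi]$, and mixing matrices such that*
$$\limsup_{d\to\infty}\ \mathbb P\Big(\sum_jN_j\ge\Big(\frac{2n}{n+1}-\delta\Big)\mathrm{OPT}\Big)>0.$$

*Proof.* Fix a large integer $H$. Run the agent for $Hd$ steps on $n$ noise streams with the law in Lemma 4. Along a subsequence of $d$, there are fixed integers $k_i\ge0$ for which the following event $F$ has probability bounded below: each stream $i$ supplies at least $k_id$ and fewer than $(k_i+1)d$ frames. Note that $\sum_ik_i\le H$.

Use Lemma 5 to choose $k_i+2<\tau_0(f_i)<\tau_*(f_i)<k_i+3$, and draw $A_i$ from $\Pi_{k_i+2}$. By Theorem 2, the probability of $F$ does not vanish in this environment.

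Any abstraction computed from the first $(k_i+1)d$ frames of stream $i$ has accuracy $o(1)$. To see this, pick a lag $k\ge1$ with $r(k)\ne0$. On the next $d$ frames, the output has sample autocorrelation $\operatorname{Acc}(w)\,r(k)+o(1)$ at that lag. On noise this statistic is $o(1)$, so by Theorem 2 it is $o(1)$ here too.

Hence on $F$, outside an event of vanishing probability, a reliable agent freezes nothing before time $Hd$. Then $\sum_jN_j\ge nHd$, while $\mathrm{OPT}\le\frac{n+1}2(H+3n)d$. Take $H$ large and average over the mixing matrices. □

## 5 Pseudocode and Hyper Parameters

Apart from the fixed list of trial spectra, the only parameters are the target $q_*$ and the resolution $\epsilon$. The order of learning is correct for every $\epsilon<q_*$. A smaller $\epsilon$ brings the times closer to (18) and requires more checkpoints.

```
Algorithm 1: Easiest-First Filtered SFA

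mark all streams unidentified, with index 1
while some stream is unfrozen:
    i ← unfrozen stream of least index
    if i is unidentified:
        advance i one checkpoint; compute w, q̂, f̂ by (4)–(6)
        if q̂ ≥ ε: mark i identified; index(i) ← τ*(f̂)
        else:     index(i) ← current checkpoint of i
    else:
        while q̂ of stream i is below q*:
            advance i one checkpoint; recompute w, q̂
        freeze w for stream i
```

## 6 Examples

**Autoregressive sources.** Let $r(k)=\rho^{|k|}$ with $0<\rho<1$. Then $\Omega_0=(1-\rho^2)/(1+\rho^2)$ and $I_1(c)=(1+2c/\Omega_0+c^2)^{-1/2}$. Eq. (3) gives
$$\tau_0=\frac{1+\rho^2}{2\rho^2},\qquad \frac{q_f(\alpha)}{1-q_f(\alpha)}=\frac{2\lambda(\lambda-\Omega_0)_+}{\Omega_0(1-\lambda^2)}.$$
The form $\big[\rho\sum_i(y_{i+1}-y_i)^2+(1-\rho)^2|y|^2\big]/(1-\rho^2)$ differs from $K^{-1}$ in two entries, so Lemma 3 applies to it. Minimizing it over unit vectors of $E$ is ordinary SFA. Ordinary SFA is therefore asymptotically minimax for these sources.

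**The order depends on the learner unless the learner is optimal.** In our model, the curiosity function of Kompella et al. [2016] depends only on $r(1)$. It ranks $f_1=1+0.6\cos\omega$ as easier than $f_2=1+0.5\cos\omega+0.5\cos2\omega$. Yet $\tau_0(f_1)\approx6.56$ and $\tau_0(f_2)=5$, so the intrinsic order is reversed for small targets.

**High accuracy.** As $q_*\to1$, each $\tau_*$ diverges while $\tau_0$ stays fixed. If there are no noise streams, the second sum in (18) becomes negligible. The curious agent is then essentially as fast as one that is told the difficulties.

## 7 Discussion and Conclusion

### 7.1 Related Work

The easiest-first problem and the notion of a curiosity function come from Kompella et al. [2016]. Herrmann and Schmidhuber [2026] study when past compression progress predicts future progress under algorithmic priors. Elmoznino et al. [2026] study which progress rewards an in-context learner can supply. Kong and Valiant [2018] show that in linear regression, learnability can be estimated from far fewer samples than learning needs. Theorems 1 and 2 show that for a hidden slow feature, reliable detection and learning begin together.

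The criterion (4) is a likelihood criterion. It goes back to quasi-maximum likelihood source separation [Pham and Garat, 1997], and Turner and Sahani [2007] linked SFA to autoregressive likelihoods. Those works treat fixed dimension.

Sharp thresholds for spiked random matrices go back to Baik et al. [2005]. Onatski et al. [2013] and Johnstone and Onatski [2020] proved contiguity below the threshold for classical spiked models, using likelihood ratios of invariant statistics. After a Fourier transform, our subspace experiment resembles phase retrieval with a random orthogonal sensing matrix. Spectral overlaps and weak-recovery thresholds of the same algebraic form as ours are known there [Dudeja et al., 2020; Maillard et al., 2020]. These are the closest precedents for Lemma 3. The leave-one-out method in Lemma 2 is that of Silverstein and Bai [1995].

Beyond these results, Theorem 1 treats accuracy on future frames, adapts to an unknown spectrum, and bounds all learners under unknown mixing without assuming invariance. Reducing to the triangular group and then seeking a suitable prior is the strategy of Giri et al. [1963] for Hotelling's test. Eq. (15) provides such a prior for our problem in every dimension.

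The ratio $2n/(n+1)$ is due to Motwani et al. [1994]. Benomar et al. [2025] study scheduling when jobs report their progress through prescribed signals, and our selection policy is akin to rules for that setting. Here the moment at which a stream reveals its difficulty is derived from the data.

### 7.2 Limitations and Future Work

- **Stream model.** Each stream has one source, a white Gaussian background, and linear mixing, and it waits while unwatched. Several sources, colored backgrounds, and nonlinear features are not covered.
- **Worst-case mixing.** The matrices in Lemma 4 can be extremely ill-conditioned. Prior knowledge of the sensors may allow faster learning.
- **Type of guarantee.** The bounds concern guarantees that hold with probability tending to one. Contiguity allows a bounded amount of evidence before the onset, which an agent with a prior could use to improve its average performance.
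- **Memory.** The lower bounds apply to incremental learners, but the learner that attains them works in batch.

### 7.3 Conclusion

For the high-dimensional streams studied here, the difficulty of a slow feature is an explicit function of its spectrum. It cannot be reliably assessed before the onset of learning, and it can be estimated consistently just afterwards. These two facts determine the optimal easiest-first agent and the exact time at which it completes each module.
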